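# Optimal rates of cross-spectrum estimation from piecewise uniform samples of a non-bandlimited process

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the spectra and cross-spectra of a continuous time stationary process have smoothness $q>1$ and are $O(|\lambda|^{-p})$, $p>1$. Srivastava and Sengupta showed that the smoothed periodogram of $n$ uniformly spaced samples can achieve an error of order $n^{-pq/(p+q+2pq)}$. We determine how far this can be improved when the samples form $k$ non-overlapping uniform records at non-random times. For Gaussian processes, the minimax rate at a fixed frequency is given by the same formula with $p$ replaced by $p+2p^2+\cdots+2^{k-1}p^k$, with constants that do not depend on $k$. Thus the known rate is optimal for one record, and $\log\log n/\log(2p)+O(1)$ records are necessary and sufficient for the rate $n^{-q/(2q+1)}$ of Poisson sampling. If Gaussianity is replaced by a bound on the fourth cumulants, the minimax rate for fixed $k$ is the slower of the Gaussian rate and $n^{-p/(2p+1)}$. For fixed $k$, under conditions on all cumulants, a version of our estimator is asymptotically normal at every rate slower than the optimal one. Finally, for Gaussian processes, a bounded number of records attains the Poisson rate if the sampling rates contain one common random factor.

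*Keywords:* Aliasing, minimax lower bound, multirate sampling, Riesz product, shrinking asymptotics, smoothed periodogram.

## 1 Introduction

Uniform sampling of a non-bandlimited process forces a compromise. A slow sampler folds high frequencies onto the frequency of interest, while a fast one uses up its $n$ samples in a short time. Srivastava and Sengupta (2010a) balanced these effects by letting the sampling rate grow with $n$. For a spectrum with smoothness $q$ and decay exponent $p$, they obtained the root mean squared error $n^{-pq/(p+q+2pq)}$. Srivastava and Sengupta (2010b) treated cross-spectra and established asymptotic normality. Poisson sampling gives the faster rate $n^{-q/(2q+1)}$ (Masry, 1978, for integer $q$), but it changes the sampling interval after every observation.

The case for uniform sampling rests on ease of implementation. It is therefore natural to ask whether another estimator could close this gap and, if not, how often the sampling rate has to be changed.

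The closest work we know on changing the rate is that of Nason et al. (2017). They combine a slowly sampled stretch of a discrete time series with a faster one by Bayes linear methods, in order to decide whether faster sampling is worth its cost. Srivastava and Sengupta (2011) study identifiability under a minimum spacing between samples. Geoga and Beckman (2025) control aliasing at given irregular sampling times through quadrature weights. Minimax lower bounds for discrete time spectra are classical (Farrell, 1979). To our knowledge, the optimal rate for a given number of changes of the sampling rate has not been determined.

Let $\mathbf X=(X_1,\ldots,X_r)$ be a real, zero mean, mean square continuous stationary process, and write
$$C_{ab}(t)=E[X_a(s+t)X_b(s)],\qquad \phi_{ab}(\lambda)=\frac1{2\pi}\int_{-\infty}^\infty C_{ab}(t)e^{-i\lambda t}\,dt .$$
A *record* of size $N$ and rate $\rho$ is a set of times $\{t_0+u/\rho:u=1,\ldots,N\}$. Let $\mathcal D_{n,k}$ consist of the sets of at most $n$ times that are unions of at most $k$ records, each ending before the next begins. The sizes, the rates and the gaps between records are arbitrary. All components of $\mathbf X$ are observed at these times, without prior filtering. Thus $k=1$ is uniform sampling, and $k=n$ allows any set of $n$ times.

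The smoothed periodogram of a record $D$, with kernel $K$ and maximum lag $H$, is
$$\widehat\phi_{ab}(\lambda)=\frac1{2\pi N\rho}\sum_{s,t\in D}K\Big(\frac{s-t}H\Big)X_a(s)X_b(t)e^{-i\lambda(s-t)},\qquad -\infty<\lambda<\infty. \tag{1}$$
This is the periodic extension of the estimator of Srivastava and Sengupta (2010b), whose bandwidth is $b_n=1/(\rho H)$. Take records of sizes $n_1,\ldots,n_J$ and rates $\rho_1<\cdots<\rho_J$, each rate being an integer multiple of the preceding one. Denoting their smoothed periodograms by $\widehat\phi^{(j)}_{ab}$, we consider the estimator
$$\widetilde\phi_{ab}(\lambda)=\widehat\phi^{(1)}_{ab}(\lambda)-\sum_{j=2}^J\ \sum_{l=1}^{\rho_j/\rho_{j-1}-1}\widehat\phi^{(j)}_{ab}(\lambda+2\pi l\rho_{j-1}). \tag{2}$$
Each record removes the aliases that it can resolve and its predecessor cannot. The spectrum is small at these aliases. For a Gaussian process the variance of (1) is then small too, so the fast records can be brief. The telescoping form of (2) is borrowed from multilevel Monte Carlo (Giles, 2008).

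Section 2 bounds the error of (2), and Section 3 gives its limiting distribution. Section 4 contains the main results, which are matching lower bounds for all estimators and all non-random designs in $\mathcal D_{n,k}$. Section 5 shows what is gained by randomizing the rates. Proofs are collected in the appendix.

## 2 Mean square convergence

Fix $p>1$, $q>1$ and $L>0$, and put $\langle x\rangle=(1+x^2)^{1/2}$. The numbers $p$ and $q$ are treated as known. The following conditions are required for all choices of the indices.

**Assumption 1.** $\displaystyle\int_{-\infty}^\infty\sup_{|s|\ge|t|}|s|^q|C_{ab}(s)|\,dt\le L$.

**Assumption 2.** $|\phi_{ab}(x)|\le L\langle x\rangle^{-p}$ for all $x$.

**Assumption 3.** The fourth moments are finite and shift invariant, and
$$|\mathrm{cum}(X_{a_1}(t_1),X_{a_2}(t_2),X_{a_3}(t_3),X_{a_4}(0))|\le g(t_1)g(t_2)g(t_3).$$
Here $g\ge0$ is even, continuous and non-increasing on $[0,\infty)$, with $g(0)+\int g\le L$.

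These are uniform versions of Assumptions 1A, 1B and 5 of Srivastava and Sengupta (2010b). Let $\mathcal P$ be the class of processes satisfying them, and let $\mathcal G$ be the class of its Gaussian members. We use a fixed flat-top kernel (Politis and Romano, 1995).

**Assumption 4.** The kernel $K$ is even and infinitely differentiable, with $0\le K\le1$. It equals 1 on $[-\frac12,\frac12]$ and 0 outside $(-1,1)$.

Assumption 4 is in force throughout, and $a$, $b$ and $\lambda$ are fixed. Unless otherwise stated, constants depend only on $p,q,L,\lambda$ and $K$. This applies to the symbols $\lesssim$ and $\asymp$, and to the phrase "for large $n$". In particular, none of these depends on $k$.

Define
$$S_j=\sum_{i=0}^{j-1}(2p)^i,\qquad p_k=pS_k,\qquad \epsilon_{n,k}=n^{-\frac{p_kq}{p_k+q+2p_kq}},\qquad \delta_n=n^{-\frac p{2p+1}},$$
with $S_0=0$. Note that $p_1=p$ and $S_j=1+2pS_{j-1}$.

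Let $[x]_2$ be the smallest power of 2 that is at least $x$. For a target error $\epsilon<1$, put
$$H=\epsilon^{-1/q},\qquad R=\epsilon^{-1/p_k},\qquad M=[\epsilon^{-1/p}]_2,$$
and choose
$$\rho_j=\min\{M,\ 4^j[R^{S_j}]_2\},\qquad n_j=\big\lfloor n\max(2^{-j-1},2^{j-J-2})\big\rfloor,\qquad 1\le j\le J, \tag{3}$$
where $J$ is the first $j\ge1$ with $\rho_j=M$. Since $R^{S_k}=\epsilon^{-1/p}$, we have $J\le k$. Also $\sum n_j\le n$. Hence these records, placed one after another, form a design in $\mathcal D_{n,k}$.

**Theorem 1.** *For large $n$ and all $k\ge1$, the estimator (2) with the design (3) satisfies*
$$E|\widetilde\phi_{ab}(\lambda)-\phi_{ab}(\lambda)|^2\lesssim\epsilon^2$$
*in each of the following cases:*

*(a) $\mathbf X\in\mathcal G$ and $\epsilon=\epsilon_{n,k}$;*

*(b) $\mathbf X\in\mathcal P$ and $\epsilon=\max(\epsilon_{n,k},\delta_n)$.*

## 3 Asymptotic normality

For a limiting distribution we need cumulants of all orders.

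**Assumption 3A.** The process is strictly stationary and has all moments. For each $m>2$, its cumulant functions of order $m$ are bounded in modulus by $g_m(t_1)\cdots g_m(t_{m-1})$, where $g_m$ is even, continuous, integrable and non-increasing on $[0,\infty)$.

We use the following result of Srivastava and Sengupta (2010b, Theorem 4). Let $\mathbf X\in\mathcal P$ satisfy Assumption 3A, and fix a finite list of triples $(a,b,\lambda)$. Suppose that $\rho$, $H$ and $N/(\rho H)$ tend to infinity in (1). Then the real and imaginary parts of
$$\{N/(\rho H)\}^{1/2}\{\widehat\phi_{ab}(\lambda)-E\widehat\phi_{ab}(\lambda)\}$$
converge jointly to a normal law $N(0,\Sigma)$. The matrix $\Sigma$ depends only on $\int K^2$ and on the spectral matrices at the listed frequencies.

**Theorem 2.** *Fix $k$, and let $\mathbf X$ and $\epsilon$ be as in either case of Theorem 1, with Assumption 3A holding. Let $\sigma_n\to0$ and $\sigma_n/\epsilon\to\infty$. In the design (3), reduce the size of the first record to $\lceil\rho_1H/\sigma_n^2\rceil$. Then, for any finite list of triples $(a,b,\lambda)$, the real and imaginary parts of*
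$$\sigma_n^{-1}\{\widetilde\phi_{ab}(\lambda)-\phi_{ab}(\lambda)\}$$
*converge jointly to the same law $N(0,\Sigma)$.*

Shortening the first record plays the role of undersmoothing. Since the corrections in (2) do not affect the limit, the confidence intervals for one record carry over with the new scale factor.

## 4 Optimal rate of convergence

In this section, $\widehat\theta$ denotes an arbitrary estimator based on $\{\mathbf X(t):t\in D\}$, where $D$ is non-random.

**Theorem 3.** *There is $c>0$ such that, for large $n$, all $k\ge1$, all $D\in\mathcal D_{n,k}$ and all $\widehat\theta$,*
$$\sup_{\mathbf X\in\mathcal G}P\big(|\widehat\theta-\phi_{ab}(\lambda)|\ge c\,\epsilon_{n,k}\big)\ge\tfrac14 .$$

The proof splits the records into slow and fast ones, at a threshold adapted to the design. It then constructs a perturbation of the covariance that vanishes at every lag within a slow record, and that the fast records are too brief to detect.

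Outside the Gaussian class there is a second obstruction. Power may arrive in rare bursts, which brief records miss altogether.

**Theorem 4.** *There is $c\in(0,1)$ such that, for all $n,k\ge1$, all $D\in\mathcal D_{n,k}$ and all $\widehat\theta$,*
$$\sup_{\mathbf X\in\mathcal P}P\big(|\widehat\theta-\phi_{ab}(\lambda)|\ge c^k\delta_n\big)\ge\tfrac14 .$$

The processes constructed for both theorems satisfy Assumption 3A, and for each of them $|x^p\phi_{ab}(x)|$ has a limit as $x\to\infty$. The bounds therefore persist under these further conditions of Srivastava and Sengupta (2010b).

For a class $\mathcal C$ of processes, define the minimax error
$$\mathcal R_{n,k}(\mathcal C)=\inf_{D\in\mathcal D_{n,k}}\ \inf_{\widehat\theta}\ \sup_{\mathbf X\in\mathcal C}\big(E|\widehat\theta-\phi_{ab}(\lambda)|^2\big)^{1/2}.$$

**Theorem 5.** *(a) For large $n$, uniformly in $k\ge1$,*
$$\mathcal R_{n,k}(\mathcal G)\asymp n^{-\frac{p_kq}{p_k+q+2p_kq}} .$$
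*Further, $\mathcal R_{n,k_n}(\mathcal G)=O(n^{-q/(2q+1)})$ if and only if*
$$k_n-\frac{\log\log n}{\log(2p)}$$
*is bounded below. If $q\le p$, both statements also hold for $\mathcal P$.*

*(b) For each fixed $k$, with constants that may depend on $k$,*
$$\mathcal R_{n,k}(\mathcal P)\asymp\max\Big(n^{-\frac{p_kq}{p_k+q+2p_kq}},\ n^{-\frac p{2p+1}}\Big).$$
*If $q>p$, then $\mathcal R_{n,k_n}(\mathcal P)=O(n^{-q/(2q+1)})$ requires $\liminf k_n/\log n>0$.*

For $k=1$, both parts give $n^{-pq/(p+q+2pq)}$. Hence no estimator based on uniformly spaced samples has a better worst-case rate than the smoothed periodogram. In the last statement of (b), we do not know whether a multiple of $\log n$ records is sufficient.

Table 1 lists some exponents. Its first row has the values of $p$ and $q$ used in the simulations of Srivastava and Sengupta (2010b). There, one change of rate closes more than three quarters of the gap to Poisson sampling.

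| $p$ | $q$ | class | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $q/(2q+1)$ |
|---|---|---|---|---|---|---|---|
| 2 | 2 | $\mathcal G$ or $\mathcal P$ | 0.333 | 0.385 | 0.396 | 0.399 | 0.400 |
| 2 | 4 | $\mathcal G$ | 0.364 | 0.426 | 0.440 | 0.443 | 0.444 |
| 2 | 4 | $\mathcal P$ | 0.364 | 0.400 | 0.400 | 0.400 | 0.444 |

Table 1. Exponent of $1/n$ in the minimax error with $k$ records.

A similar $\log\log n$ threshold is known for the number of batches in bandit problems (Perchet et al., 2016). There the constraint is on feedback, whereas here it is on the set of observed lags.

## 5 Random sampling rates

The perturbation used for Theorem 3 is tuned to the sampling rates. The next result shows that this cannot be avoided. Let $\Theta$ be uniformly distributed on $[1,2]$ and independent of $\mathbf X$.

**Theorem 6.** *There is an integer $k_0$, depending only on $p$ and $q$, with the following property. For large $n$, there are a design in $\mathcal D_{n,k_0}$ whose rates are non-random multiples of $\Theta$, and an estimator $\widetilde\phi_{ab}(\lambda)$ based on it, such that*
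$$\sup_{\mathbf X\in\mathcal G}E|\widetilde\phi_{ab}(\lambda)-\phi_{ab}(\lambda)|^2\lesssim n^{-\frac{2q}{2q+1}},$$
*where the expectation is over both $\mathbf X$ and $\Theta$. No set of $n$ random times independent of $\mathbf X$ gives a better order.*

The estimator is again (2), with a smaller maximum lag in the correction terms. Random dilation of a lattice is a known device in numerical integration (Krieg and Novak, 2017). Here the gain comes from cancellation in the sums $\sum_u u^{ix}$. We have not tried to minimize $k_0$.

## Appendix

Write $C=C_{ab}$, $\phi=\phi_{ab}$ and $\|Y\|=(E|Y|^2)^{1/2}$. For a function $f$ of time, let $\widehat f(x)=(2\pi)^{-1}\int f(t)e^{-ixt}dt$. The function $\widehat K$ is real, even and rapidly decreasing, with $\widehat K(0)>0$. We often use the inequality $\langle x+y\rangle\le\sqrt2\langle x\rangle\langle y\rangle$.

Assumption 2 bounds $C$, and the integrand in Assumption 1 is non-increasing in $|t|$. Hence
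$$|C(t)|\lesssim\langle t\rangle^{-q-1}. \tag{A.1}$$
Let $\chi$ be a fixed smooth function of compact support, let $H\ge1$, and put $F(t)=\chi(t/H)C(t)e^{-i\lambda t}$. Then
$$|\widehat F(x)|=\Big|\int\widehat\chi(y)\,\phi(\lambda+x-y/H)\,dy\Big|\lesssim\langle x\rangle^{-p}. \tag{A.2}$$
Taking $\chi=K$, define
$$\mu_H(\rho)=\frac1{2\pi\rho}\sum_{u\in\mathbb Z/\rho}F(u)=\sum_{l\in\mathbb Z}\widehat F(2\pi l\rho),\qquad \mu_H(\infty)=\widehat F(0),$$
where the two sums agree by Poisson summation. By (A.1) and (A.2),
$$|\mu_H(\rho)-\mu_H(\infty)|\lesssim\rho^{-p},\qquad|\mu_H(\infty)-\phi(\lambda)|\lesssim H^{-q}. \tag{A.3}$$

**Proof of Theorem 1.** Let $T_j=n_j/\rho_j$. The centering constants in Lemma 1 below telescope to $\mu_H(M)$, which is within $O(\epsilon)$ of $\phi(\lambda)$ by (A.3). Hence
$$\|\widetilde\phi_{ab}(\lambda)-\phi(\lambda)\|\lesssim\epsilon+\frac1{T_1}+\sqrt{\frac H{T_1}}+\sum_{j=2}^J\Big\{\rho_{j-1}^{-p}\sqrt{\frac H{T_j}}+\frac H{T_j}+\frac1{\sqrt{T_j}}\Big\}, \tag{A.4}$$
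and the terms $1/\sqrt{T_j}$ are absent in case (a).

In both cases $\epsilon\ge\epsilon_{n,k}$, which means that $HR/n\le\epsilon^2$. Since $4^{J-1}\le M\le2\sqrt n$, the rounding in (3) costs at most a factor 2 for large $n$. Thus $H/T_1\lesssim HR/n\le\epsilon^2$. For $2\le j\le J$, the bound $n_j\gtrsim2^{-j}n$ gives
$$\rho_{j-1}^{-2p}\frac H{T_j}\lesssim\frac Hn\cdot\frac{8^jR^{S_j}}{4^{2p(j-1)}R^{2pS_{j-1}}}\lesssim2^{-j}\frac{HR}n\le2^{-j}\epsilon^2 .$$

Next, $\rho_j\le4^{j-J+1}M$ and $n_j\gtrsim2^{j-J}n$, so $1/T_j\lesssim2^{j-J}M/n$. Therefore
$$\sum_j\frac H{T_j}\lesssim\frac{HM}n\lesssim\epsilon^{2-1/p}\le\epsilon,\qquad\sum_j\frac1{\sqrt{T_j}}\lesssim\sqrt{\frac Mn}.$$
In case (b), $\epsilon\ge\delta_n$ gives $M/n\lesssim\epsilon^2$. So the right side of (A.4) is $O(\epsilon)$ in both cases. $\square$

**Lemma 1.** *Let $\mathbf X\in\mathcal P$ and $H\ge1$. Consider a record $D$ of size $N$ and rate $\rho=m\rho'$, where $\rho'\ge1$ and $m$ is a positive integer. Put $T=N/\rho$ and $V=\sum_{l=1}^{m-1}\widehat\phi_{ab}(\lambda+2\pi l\rho')$. Then*
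$$|E\widehat\phi_{ab}(\lambda)-\mu_H(\rho)|\lesssim1/T,\qquad\mathrm{Var}\,\widehat\phi_{ab}(\lambda)\lesssim H/T,$$
$$\|V-\mu_H(\rho')+\mu_H(\rho)\|\lesssim(\rho')^{-p}\sqrt{H/T}+H/T+1/\sqrt T .$$
*The term $1/\sqrt T$ can be omitted if $\mathbf X$ is Gaussian.*

**Proof of Lemma 1.** Summing over $l$ gives $V=N^{-1}\sum_{s,t\in D}w(s-t)X_a(s)X_b(t)$, where
$$w(u)=\frac1{2\pi}K(u/H)e^{-i\lambda u}\Big\{\frac{1_{\mathbb Z/\rho'}(u)}{\rho'}-\frac1\rho\Big\},\qquad u\in\mathbb Z/\rho. \tag{A.5}$$
The statistic $\widehat\phi_{ab}(\lambda)$ has the same form, with $1/\rho$ in place of the braces. In both cases the mean is $\sum_u(1-|u|/T)_+w(u)C(u)$. By (A.1) and $q>1$, this differs from $\sum_uw(u)C(u)$ by $O(1/T)$. The latter sum is the stated centering constant.

The fourth cumulants contribute to either variance at most
$$N^{-2}\sum_{s,t,s',t'\in D}|w(s-t)|\,|w(s'-t')|\,g(s-t')g(t-t')g(s'-t').$$
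The sum of $g$ over any shifted lattice of rate $\varrho\ge1$ is $O(\varrho)$. So the sums over $s$ and $s'$ are $O(1)$, the sum over $t$ is $O(\rho)$, and the whole expression is $O(1/T)$. The rest of the variance depends only on the covariances. We may therefore assume from now on that $\mathbf X$ is Gaussian.

For a finite array $z$, the variance of $\sum z(s,t)X_a(s)X_b(t)$ is twice the squared norm of the symmetrization of the tensor $\sum z(s,t)X_a(s)\otimes X_b(t)$. Symmetrization does not increase the norm, so Assumption 2 gives
$$\mathrm{Var}\sum z(s,t)X_a(s)X_b(t)\lesssim\iint\Big|\sum z(s,t)e^{isx-ity}\Big|^2\langle x\rangle^{-p}\langle y\rangle^{-p}\,dx\,dy. \tag{A.6}$$
The folded function $f_\varrho(x)=\sum_l\langle x+2\pi l\varrho\rangle^{-p}$ is bounded uniformly in $\varrho\ge1$. If $s$ and $t$ range over a shifted lattice of rate $\varrho\ge1$, Parseval's identity therefore yields
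$$\mathrm{Var}\sum z(s,t)X_a(s)X_b(t)\lesssim\varrho^2\sum|z(s,t)|^2. \tag{A.7}$$
The statistic $\widehat\phi_{ab}(\lambda)$ has at most $3N\rho H$ non-zero coefficients, each of modulus at most $1/(N\rho)$. Its variance is thus $O(H/T)$.

Let $V'$ be obtained from $V$ by letting $s$ run over the whole lattice of rate $\rho$ containing $D$, while $t$ remains in $D$. Split $V'-V$ according to the two terms in (A.5). The term $1/\rho$ involves at most $2(\rho H)^2$ pairs, and by (A.7) it has standard deviation $O(H/T)$. The other term splits over $m$ lattices of rate $\rho'$. Each of these parts involves at most $2(\rho'H)^2$ pairs and has standard deviation $O(\rho'H/N)$. Hence $V'-V$ has standard deviation $O(H/T)$.

For $V'$, the sum inside the integral in (A.6) equals $W(x)d(x-y)$, where $d(x)=N^{-1}\sum_{t\in D}e^{itx}$ and, by Poisson summation,
$$W(x)=\sum_uw(u)e^{iux}=\sum_{l\notin m\mathbb Z}H\widehat K\big(H(x-\lambda-2\pi l\rho')\big).$$
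The function $|d|$ has period $2\pi\rho$, and $|d(v)|\le\min\{1,\pi/(T|v|)\}$ for $|v|\le\pi\rho$. Separating $|v|\le1$ from $|v|>1$, we obtain
$$\int|d(x-y)|^2\langle y\rangle^{-p}dy=\int_{-\pi\rho}^{\pi\rho}|d(v)|^2f_\rho(x-v)\,dv\lesssim\frac{f_\rho(x)}T+\frac1{T^2}.$$

We have $|W|\lesssim H$. Also, for $x=\lambda+2\pi l\rho'+v/H$ with $l\notin m\mathbb Z$,
$$\langle x\rangle^{-p}\lesssim\langle v\rangle^p|l\rho'|^{-p},\qquad f_\rho(x)\lesssim\langle v\rangle^p(\rho')^{-p}.$$
Bound one factor $|W|$ by $O(H)$ and integrate the other term by term. This gives
$$\mathrm{Var}\,V'\lesssim H(\rho')^{-2p}/T+H/T^2,$$
which completes the proof. $\square$

**Proof of Theorem 2.** The new size $N$ of the first record is $o(n)$, because $\rho_1H\lesssim RH\le n\epsilon^2$. For fixed $k$ we have $\rho_1\to\infty$, $H\to\infty$ and $\sigma_n^2N/(\rho_1H)\to1$. The result quoted in Section 3 thus gives the limit $N(0,\Sigma)$ for the variables $\sigma_n^{-1}\{\widehat\phi^{(1)}_{ab}(\lambda)-E\widehat\phi^{(1)}_{ab}(\lambda)\}$.

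By Lemma 1, $E\widehat\phi^{(1)}_{ab}(\lambda)-\mu_H(\rho_1)=O(\sigma_n^2)$. By the proof of Theorem 1, the double sum in (2) differs from $\mu_H(\rho_1)-\phi(\lambda)$ by $O(\epsilon)$ in the norm $\|\cdot\|$. Both errors are $o(\sigma_n)$, and Slutsky's theorem applies. $\square$

**Proof of Theorem 3.** Let $\phi_*(x)=c_0\langle x\rangle^{-p}$. All its derivatives are integrable, so its covariance function decreases faster than any power. Choose $c_0>0$ so that Assumptions 1 and 2 hold for $\phi_*$ with $L/4$ in place of $L$.

We use Le Cam's two point method (Tsybakov, 2009, Chapter 2). Suppose that scalar processes $Y_0$ and $Y_1$ have the following properties:

(i) both satisfy Assumptions 1–3 with $L/2$ in place of $L$;

(ii) their spectral densities differ by at least $2d$ at $\lambda$;

(iii) their laws on $D$ are at total variation distance at most $\frac12$.

For $\iota=0,1$, let the components of $\mathbf X$ be $Y_\iota+Z_1,\ldots,Y_\iota+Z_r$. Here the $Z$'s are Gaussian with spectral density $\phi_*$, and are independent of each other and of $Y_\iota$. Both processes lie in $\mathcal P$, and their values of $\phi_{ab}(\lambda)$ differ by at least $2d$. By (iii), the two probabilities of an error of at least $d$ add up to at least $\frac12$. It therefore suffices to find Gaussian $Y_0,Y_1$ satisfying (i)–(iii) with $d\gtrsim\epsilon_{n,k}$.

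*Slow and fast records.* Put $\epsilon=\epsilon_{n,k}$, $R=\epsilon^{-1/p_k}$ and $A=2^{2p+3}$. Then
$$n\epsilon^{2+1/q}=R,\qquad n^{-1/2}\le\epsilon\le n^{-1/4}.$$
Let $\tau_i=R^{S_i}A^{-i}$, so that $\tau_0=1$.

If $R<A$, set $j=0$ and call no record slow.

If $R\ge A$, the sequence $\tau_i$ is non-decreasing. Number the records of $D$ so that $\rho_1\le\rho_2\le\cdots$. Let $j\ge0$ be the largest integer, not exceeding the number of records, such that $\rho_i\le\tau_i$ for all $1\le i\le j$. Call the first $j$ records slow and the others fast. Slow rates are at most $\tau_j$, and fast rates exceed $\tau_{j+1}$. In this case $A^{p_k}\le1/\epsilon\le\sqrt n$, so $2^k\le2p_k\le\log n$.

In both cases $2^j\le\log n$. Moreover $\epsilon R^{pS_j}\le1$, and hence
$$\beta:=\epsilon\,2^{(p+1)j}\tau_j^p\le2^{-j}. \tag{A.8}$$

*The perturbation.* Let $\Pi(t)=\sum_\nu c_\nu e^{i\nu t}$ be given by Lemma 2 below for the slow rates, with $\tau=\tau_j$ and $\Omega=2|\lambda|+1$. Put $H=(2^j\epsilon)^{-1/q}$, which exceeds $(\log n)^2$ for large $n$. For a small constant $\eta>0$, define
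$$\Delta(t)=\frac{\eta\epsilon}HK(t/H)\cos(\lambda t)\Pi(t),\qquad\text{so that}\qquad\widehat\Delta(x)=\frac{\eta\epsilon}2\sum_\nu\sum_\pm c_\nu\widehat K\big(H(x\pm\lambda-\nu)\big).$$
The integral in Assumption 1, computed for $\Delta$, is at most $2\eta\epsilon2^jH^q=2\eta$. Further, $\langle x\rangle\lesssim2^j\tau_j\langle H(x\pm\lambda-\nu)\rangle$ for every frequency $\nu$ of $\Pi$. The triangle inequality in $L^\infty$ and in $L^2$ gives
$$\sup_x|\widehat\Delta(x)|/\phi_*(x)\lesssim\eta\beta,\qquad\int(\widehat\Delta/\phi_*)^2\lesssim\eta^2\beta^2/H. \tag{A.9}$$
Thus $|\widehat\Delta|\le\phi_*/2$ for small $\eta$. The Gaussian processes $Y_0$ and $Y_1$ with spectral densities $\phi_*$ and $\phi_*+\widehat\Delta$ then satisfy (i).

By the choice of $\Omega$,
$$\widehat\Delta(\lambda)=\frac{\eta\epsilon}2\big\{\widehat K(0)+\widehat K(2H\lambda)+O(2^j/H)\big\}\ge\frac{\eta\epsilon}4\widehat K(0)$$
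for large $n$, whether or not $\lambda=0$. This gives (ii).

*The divergence.* We apply Lemma 3 below, and write KL for the divergence in it. If $R<A$, we use $Q\le n$ and obtain from (A.9)
$$\mathrm{KL}\lesssim\eta^2n\epsilon^{2+1/q}\le\eta^2A.$$

Suppose that $R\ge A$. Let $s$ belong to a slow record and be more than $H$ away from both its ends. Any $t\in D$ with $|s-t|\le H$ lies in the same record, so $\Pi(s-t)=0$. Hence $\Delta(s-t)=0$ for all $t\in D$. The fast records have total duration at most $n/\tau_{j+1}$. Since $k\le H$, it follows that
$$Q\le n/\tau_{j+1}+2k+2j(H+2)\lesssim n/\tau_{j+1}+(j+1)H .$$
Consequently
$$\mathrm{KL}\lesssim\eta^2\Big\{\frac{n\beta^2}{H\tau_{j+1}}+(j+1)\beta^2\Big\}.$$
The second term in braces is at most 1, by (A.8). Since $\tau_j^{2p}/\tau_{j+1}=R^{-1}A^{j+1-2pj}$, the first is
$$n\epsilon^{2+1/q}\,2^{(2p+2+1/q)j}\,\frac{\tau_j^{2p}}{\tau_{j+1}}\le A^j\,A^{j+1-2pj}\le A .$$

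In both cases, a sufficiently small constant $\eta$ makes $\mathrm{KL}\le\frac12$. Pinsker's inequality then gives (iii). $\square$

**Lemma 2.** *Let $\tau,\Omega\ge1$, $j\ge0$ and $0<\rho_1,\ldots,\rho_j\le\tau$. There is a real, even trigonometric polynomial $\Pi(t)=\sum_\nu c_\nu e^{i\nu t}$ that vanishes on every lattice $\mathbb Z/\rho_i$, with $c_0=1$ and $\sum|c_\nu|\le2^j$. Its non-zero frequencies satisfy $\Omega\le|\nu|\le2^{j+4}\Omega\tau$.*

**Proof of Lemma 2.** Let $\omega_1$ be the least multiple of $2\pi\rho_1$ that is at least $\Omega$. For $i\ge2$, let $\omega_i$ be the least multiple of $2\pi\rho_i$ that is at least $2\omega_{i-1}$. Take the Riesz product
$$\Pi(t)=\prod_{i=1}^j(1-\cos\omega_it),$$
which is 1 if $j=0$. It vanishes on the lattices, and $\sum|c_\nu|\le2^j$.

By induction, $\sum_{l<i}\omega_l\le\omega_i-\omega_1$. So every non-empty signed sum of distinct $\omega_i$ has modulus at least $\Omega$, and in particular $c_0=1$. Finally, $\omega_i\le2\omega_{i-1}+2\pi\tau$ implies $\omega_i\le2^{i-1}(\Omega+4\pi\tau)$. Summing over $i$ gives the upper bound. $\square$

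The next lemma is a quantitative form of the extension argument used to study equivalence of Gaussian measures (Ibragimov and Rozanov, 1978, Chapter III).

**Lemma 3.** *Let $\Delta$ be real, even, smooth and compactly supported, with $|\widehat\Delta|\le\phi_*/2$. For a finite set $D$, let $Q$ be the number of intervals $[m,m+1)$, $m\in\mathbb Z$, that meet*
$$D^*=\{s\in D:\Delta(s-t)\ne0\text{ for some }t\in D\}.$$
*Then the Kullback–Leibler divergence of the Gaussian law on $D$ with spectral density $\phi_*+\widehat\Delta$ from that with spectral density $\phi_*$ satisfies*
$$\mathrm{KL}\lesssim Q\int(\widehat\Delta/\phi_*)^2 .$$

**Proof of Lemma 3.** Let $\Gamma$ be the covariance matrix on $D$ under $\phi_*$, which is positive definite. Put $B=\Gamma^{-1/2}(\Delta(s-t))_{s,t\in D}\,\Gamma^{-1/2}$. The eigenvalues $b_i$ of $B$ lie in $[-\frac12,\frac12]$, so
$$\mathrm{KL}=\tfrac12\sum_i\{b_i-\log(1+b_i)\}\le\sum_{l,m}B_{lm}^2.$$

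Take a smooth partition of unity formed by the integer translates of a function supported in $[-1,1]$. Let $v$ be the sum of those translates, at most $2Q$ in number, that do not vanish identically on $D^*$. Then $v=1$ on $D^*$. Each derivative of $v$ is bounded independently of $D$, and its support has measure at most $4Q$. Plancherel's identity gives $\int|\widehat v(x)|^2\langle x\rangle^pdx\lesssim Q$.

For $s,t\in D$,
$$\Delta(s-t)=v(s)\Delta(s-t)=\iint\widehat v(x-y)\widehat\Delta(y)e^{isx-ity}\,dx\,dy .$$
The components $e_l(x)$ of the vector $\Gamma^{-1/2}(e^{isx})_{s\in D}$ are orthonormal in $L^2(\phi_*(x)dx)$, and
$$B_{lm}=\iint\widehat v(x-y)\widehat\Delta(y)\,e_l(x)\overline{e_m(y)}\,dx\,dy .$$
By Bessel's inequality,
$$\sum_{l,m}B_{lm}^2\le\iint\frac{|\widehat v(x-y)|^2\,\widehat\Delta(y)^2}{\phi_*(x)\phi_*(y)}\,dx\,dy .$$
The result follows from $1/\phi_*(x)\lesssim\langle x-y\rangle^p/\phi_*(y)$. $\square$

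**Proof of Theorem 4.** We again verify (i)–(iii). Put $\epsilon=\delta_n$ and $\tau=\epsilon^{-1/p}$, so that $n\epsilon^2=\tau$. Call a record slow if its rate is at most $\tau$, and fast otherwise. Apply Lemma 2 to the slow rates with $\Omega=2^k\Omega_0$, where $\Omega_0$ is a large constant.

Let $c_{1\nu}$ and $c_{0\nu}$ be the positive and negative parts of $c_\nu$, and define
$$\Gamma_\iota(t)=\cos(\lambda t)\sum_\nu c_{\iota\nu}e^{i\nu t},\qquad\iota=0,1.$$
These are covariance functions bounded by $2^k$. They agree at all lags within a slow record, because their difference is $\cos(\lambda t)\Pi(t)$.

Let $\{\xi_m\}$ be a Poisson process on the line with intensity $\vartheta=\epsilon^2/(16k)$. Let $G_{\iota m}$ be independent, zero mean, stationary Gaussian processes with covariance $\Gamma_\iota$, independent of $\{\xi_m\}$. With $\alpha^2=\eta^k/\epsilon$, where $\eta$ is a small constant, set
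$$Y_\iota(t)=\alpha\sum_mK(t-\xi_m)G_{\iota m}(t).$$
This process is strictly stationary. By Campbell's formula for marked Poisson processes,
$$\mathrm{cum}(Y_\iota(t_1),\ldots,Y_\iota(t_l))=\vartheta\alpha^l\,E\Big[\prod_{i=1}^lG_{\iota1}(t_i)\Big]\int\prod_{i=1}^lK(t_i-x)\,dx .$$
So the mean is zero, and each cumulant function is bounded and vanishes when some lag exceeds 2 in modulus. The covariance is $O((2\eta)^k)$, and the fourth cumulant is $O((2\eta)^{2k})$. The spectral density is
$$\pi\vartheta\alpha^2\sum_\nu\sum_\pm c_{\iota\nu}\widehat K(x\pm\lambda-\nu)^2\lesssim\eta^k\epsilon\,2^k(4^k\Omega_0\tau)^p\langle x\rangle^{-p}=\Omega_0^p(2^{2p+1}\eta)^k\langle x\rangle^{-p}.$$

At $\lambda$, the two spectral densities differ by
$$\pi\vartheta\alpha^2\{\widehat K(0)^2+\widehat K(2\lambda)^2+O(1/\Omega_0)\}.$$
Choose first $\Omega_0$ large and then $\eta$ small. Then (i) holds, and (ii) holds with $d\gtrsim\eta^k\epsilon/k$. Hence $d\ge c^k\delta_n$ for a suitable $c\in(0,1)$.

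For (iii), let $B$ be the union of the intervals spanned by the fast records and of the intervals of radius 1 around the end points of all records. Its measure is at most $n/\tau+4k$. The probability that some $\xi_m$ lies in $B$ is therefore at most $(1+4k)/(16k)<\frac12$.

If no $\xi_m$ lies in $B$, then the sampling times in each interval $(\xi_m-1,\xi_m+1)$, if there are any, belong to a single slow record. Conditionally on such a configuration, the samples of $Y_0$ and $Y_1$ are zero mean Gaussian vectors with the same covariance matrix. This proves (iii). $\square$

**Proof of Theorem 5.** The orders of $\mathcal R_{n,k}$ follow from Theorems 1, 3 and 4 and the inclusion $\mathcal G\subset\mathcal P$. If $q\le p$, then $\delta_n\le\epsilon_{n,k}$ for every $k$, so Theorem 4 is not needed and the constants for $\mathcal P$ are uniform in $k$. Next,
$$\log\frac{\epsilon_{n,k}}{n^{-q/(2q+1)}}=\frac{\log n}{p_k(2+1/q)(2+1/q+1/p_k)}\asymp\frac{\log n}{(2p)^k},$$
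which gives the criterion in (a). If $q>p$, then $\delta_n/n^{-q/(2q+1)}$ is a positive power of $n$. Hence $c^{k_n}\delta_n=O(n^{-q/(2q+1)})$ forces $\liminf k_n/\log n>0$. $\square$

**Proof of Theorem 6.** Let $\gamma$ be given by Lemma 4 below. Put
$$\epsilon=n^{-\frac q{2q+1}},\qquad H=\epsilon^{-1/q},\qquad R=\big[H^{\gamma/(q+\gamma)}\big]_2,\qquad H'=H/R,\qquad M=[\epsilon^{-1/p}]_2 .$$
Then $H/n=\epsilon^2$, $H'\to\infty$ and $(H')^{-q-\gamma}\lesssim\epsilon$.

Take $\rho_j=\Theta\min(M,R^{j-1})$, stopping at the first index $J$ with $\rho_J=\Theta M$. We have
$$J\le k_0:=1+\lceil q(q+\gamma)/(p\gamma)\rceil.$$
Let $n_j=\lfloor n/k_0\rfloor$. In (2), use the maximum lag $H$ for the first record and $H'$ for the others.

With $T_j=n_j/\rho_j$, we have $H/T_1\lesssim\epsilon^2$. For $j\ge2$,
$$\rho_{j-1}^{-2p}H'/T_j\lesssim H'R/n=\epsilon^2,\qquad H'/T_j\lesssim HM/n\lesssim\epsilon .$$
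By Lemma 1, applied conditionally on $\Theta$, the estimator is within $O(\epsilon)$ in norm of
$$\mu_H(\Theta)-\mu_{H'}(\Theta)+\mu_{H'}(\Theta M).$$
Sum the bound of Lemma 4 over $U=H',2H',\ldots,H/2$. This shows that $\mu_H(\Theta)-\mu_{H'}(\Theta)$ is within $O(\epsilon)$ in norm of $\mu_H(\infty)-\mu_{H'}(\infty)$. The upper bound now follows from (A.3).

For the lower bound, use the perturbation in the proof of Theorem 3 with $j=0$ and the present $\epsilon$. It does not depend on the design. By Lemma 3, $\mathrm{KL}\lesssim\eta^2n\epsilon^{2+1/q}=\eta^2$ for every set of $n$ times. Averaging gives the same bound for the joint law of the random times and the observations, and the two point argument applies. $\square$

**Lemma 4.** *There is $\gamma\in(0,\frac12]$, depending only on $p$ and $q$, such that for $\mathbf X\in\mathcal P$ and $U\ge2$,*
$$\|\mu_{2U}(\Theta)-\mu_U(\Theta)-\mu_{2U}(\infty)+\mu_U(\infty)\|\lesssim U^{-q-\gamma}.$$

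**Proof of Lemma 4.** Write $\mathcal EF=\Theta^{-1}\sum_{u\in\mathbb Z}F(u/\Theta)-\int F$. Positive and negative lags are treated alike. It is therefore enough to bound $\|\mathcal EF\|$ for $F(t)=\chi(t/U)C(t)e^{-i\lambda t}$, where $\chi(t)=\{K(t/2)-K(t)\}1_{(0,\infty)}(t)$ is smooth and supported in $[\frac12,2]$.

We first smooth $F$. Put $\zeta=\min\{1,(p-1)/2\}$ and $B=4U^{(q+1)/\zeta}$. Let $F_1$ be the convolution of $F$ with the probability density proportional to $K(Bt)$. By (A.2),
$$|\widehat F(x)-\widehat F_1(x)|\lesssim\langle x\rangle^{-p}\min(1,|x|/B)\le B^{-\zeta}\langle x\rangle^{\zeta-p}.$$
Since $p-\zeta>1$, Poisson summation gives $|\mathcal EF-\mathcal EF_1|\lesssim U^{-q-1}$.

The function $F_1$ is supported in $[U/4,3U]$. By (A.1), $|F_1|\lesssim U^{-q-1}$ and $|F_1'|\lesssim BU^{-q-1}$. Hence $G(y)=e^yF_1(e^y)$ satisfies
$$\int|G|^2\lesssim U^{-2q},\qquad\int|G'|^2\lesssim B^2U^{2-2q}.$$
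For $u>0$ we have $\Theta^{-1}F_1(u/\Theta)=u^{-1}G(\log u-\log\Theta)$, and this vanishes outside $I=[U/4,6U]$. Fourier inversion gives
$$\mathcal EF_1=\int\widehat G(x)\,\psi(x)\,\Theta^{-ix}dx,\qquad\psi(x)=\sum_{u\in I\cap\mathbb Z}u^{-1+ix}-\int_Iu^{-1+ix}du. \tag{A.10}$$

Clearly $|\psi|\lesssim1$. We claim that $|\psi(x)|\lesssim U^{-\gamma}$ for $|x|\le BU^2$. For $|x|\le U^{1/2}$, comparison of the sum with the integral gives $|\psi(x)|\lesssim\langle x\rangle/U\lesssim U^{-1/2}$.

For $|x|>U^{1/2}$, the integral in $\psi$ is $O(U^{-1/2})$. For the sum we use van der Corput's estimate (Titchmarsh, 1986, Theorems 5.9, 5.11 and 5.13). It states that, if $l\ge2$ and a smooth real function $f$ satisfies $\Lambda\le|f^{(l)}|\le h\Lambda$ on an interval of length $N\ge1$, then the sum of $e^{2\pi if(u)}$ over the integers in that interval is
$$O_{h,l}\big(N\Lambda^{1/(2^l-2)}+N^{1-2^{2-l}}\Lambda^{-1/(2^l-2)}\big).$$
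Take $f(u)=x\log u/(2\pi)$, and choose $l\ge2$ with $U^{-3/2}<|x|U^{-l}\le U^{-1/2}$. As $|x|\le BU^2$, we have $l\le l_0$ for some $l_0$ depending only on $p$ and $q$.

Here $\Lambda\asymp|x|U^{-l}$, and $2^{2-l}\ge2/(2^l-2)$. So the sum of $u^{ix}$ over the integers in any subinterval of $I$ is $O(U^{1-2^{-l-1}})$. Partial summation proves the claim with $\gamma=2^{-l_0-1}$.

The variable $\log\Theta$ has a bounded density. Applying Plancherel's identity to (A.10), we conclude that
$$\|\mathcal EF_1\|^2\lesssim\int|\widehat G|^2|\psi|^2\lesssim U^{-2\gamma}\int|G|^2+(BU^2)^{-2}\int|G'|^2\lesssim U^{-2q-2\gamma}.\qquad\square$$
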